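# Hop Distance Limits Time Synchronization from Noisy Comparisons of Corrected Clocks in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DiSync algorithm of Liao and Barooah, a node uses its data only through noisy differences between its own corrected clock and those of its neighbors. We determine how accurate algorithms with this property can be, allowing nonlinear updates and unlimited memory. The network has bounded degree, one reference node, a farthest node $D$ hops away, and independent Gaussian measurement noise of variance $\sigma^2$. For almost all clock parameters and any switching of the links independent of the noise, the mean square of the largest error between neighbors is $\Omega(\sigma^2D/(k\log D))$ at infinitely many iterations $k$. We construct an algorithm that attains this order whenever the number of nodes $n$ is at most $e^{\sqrt D}$ and every link recurs within a bounded time. On grids of dimension at least two, the same order is attained for the error between arbitrary nodes. By comparison, centralized estimation has mean-square neighbor error $O(\sigma^2\log n/k)$.

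**Index Terms.** Time synchronization, stochastic approximation, difference measurements, lower bounds, information velocity.

## I. Introduction

Slotted communication and sleep scheduling require neighboring sensors to agree on the time. If the clock of node $u$ reads $\alpha_ut+\beta_u$ at global time $t$, the node can correct it by estimating $\log\alpha_u$ and $\beta_u$. Both tasks amount to estimating constants attached to the nodes from noisy measurements of their differences.

Liao and Barooah [1] solve this problem with DiSync, a stochastic approximation algorithm whose error variance tends to zero under switching topologies. They observe that it converges slowly, propose a variant called DiSync-I, and leave the tuning of that variant open. All four algorithms in their Table I use a neighbor's estimate and the corresponding measurement only through one combination, which we call the *residual*. It is what a node would measure by comparing its corrected clock directly with its neighbor's. We ask how far any algorithm driven by residuals can improve on DiSync.

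The known limits closest to this question are of three kinds.

- *Statistical limits.* The Cramér–Rao bound on a node's variance is an effective resistance [2], [3]; see also [4]. It is at most one between neighbors, and it grows logarithmically across a planar grid. Feinerman and Korman [5] give Fisher information bounds for sensors that compare displayed clocks, for meeting patterns that keep the observations independent.
- *Limits of linear feedback.* Coherence bounds such as [6] concern linear time-invariant controllers under persistent disturbances.
- *Worst-case limits.* With adversarial delays and drifts, the optimal error between neighbors is logarithmic in the diameter [7], [8].

We find a different limit. Consider a bounded-degree network of depth $D$, with one reference and Gaussian noise. Every residual-driven algorithm has a normalized mean-square neighbor error of order at least $D/\log D$ (Theorem 1). This order is attained when $n\le e^{\sqrt D}$ and links recur within a bounded time (Theorem 2). Under the same recurrence condition, the DiSync update comes within logarithmic factors of it when run on a tree with suitable gains (Theorem 3). On a static $N\times N$ grid, the normalized neighbor error is $\Omega(N^2)$ for DiSync, $\Theta(N/\log N)$ for the best residual-driven algorithm, and $O(\log N)$ for centralized estimation.

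The reason is that synchronization errors are the only signals these nodes can send. If the mean-square neighbor error is $\Lambda\sigma^2/k$, a link has signal-to-noise ratio at most $\Lambda/k$. Its total between iterations $K$ and $K'$ is about $\Lambda\ln(K'/K)$. We show that information travels only a proportional number of hops. Accurate neighbors therefore leave distant nodes with stale information about the reference.

Bounds on propagation through noisy networks go back to Evans and Schulman [9] and were developed by Polyanskiy and Wu [10]. They use a contraction coefficient for each channel. That coefficient equals one for a Gaussian channel under a second-moment constraint, where only nonlinear contraction survives [11]. Achievable information velocities for Gaussian lines with feedback are given in [12]. Here the links are two-way and the signal power is random and adaptive, so we prove a new propagation bound by coupling. The coupling is in the spirit of disagreement percolation [13], with a hidden-state construction of the kind studied in [14].

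Our matching algorithm signals through its own corrections, an idea that goes back to Witsenhausen [15] and is used recently in [16]. It also uses the coding theorem of Rajagopalan and Schulman [17] and the shortest-path view of synchronization [18].

## II. Problem formulation

We use the synchronous model of [1]. Each of $n$ nodes has a constant variable $x_u\in\mathbb R$ and an estimate $\hat x_u(k)$, with error $e_u(k)=\hat x_u(k)-x_u$. There is one reference node $r$, with $x_r=\hat x_r(k)=0$. The vector $x\in\mathbb R^{n-1}$ of the other variables is unknown.

The measurement graphs $\mathcal G(k)$ are subgraphs of a fixed connected graph $\hat{\mathcal G}=(\mathcal V,\hat{\mathcal E})$ of maximum degree at most $\Delta$. Let $D_u$ be the distance from $u$ to $r$ in $\hat{\mathcal G}$, and call $D=\max_uD_u$ the *depth*. Fix a shortest-path tree rooted at $r$.

Both ends of an edge $(u,v)$ of $\mathcal G(k)$ obtain
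$$\zeta_{uv}(k)=x_u-x_v+\epsilon_{uv}(k),\qquad \zeta_{vu}(k)=-\zeta_{uv}(k).$$
The residual of this edge is
$$y_{uv}(k)=\hat x_v(k)+\zeta_{uv}(k)-\hat x_u(k)=e_v(k)-e_u(k)+\epsilon_{uv}(k).\tag{1}$$

**Assumption 1.** The noises are $N(0,\sigma^2)$ and independent over undirected edges and iterations. The graph sequence may be deterministic or random. It is independent of the noise, and its law does not depend on $x$.

**Definition 1.** An algorithm is *residual-driven* if $\hat x_u(k)$ is a measurable function of the residuals obtained by $u$ before iteration $k$ and of a variable $\omega$ known to all nodes. The variable $\omega$ contains the whole graph sequence and any randomization. It is independent of the noise, and its law does not depend on $x$.

DiSync is the update
$$\hat x_u(k+1)=\hat x_u(k)+m(k)\sum_vy_{uv}(k),\qquad m(k)=\frac{c_1}{k+c_2},\tag{2}$$
where the sum is over current neighbors. The algorithms DiSync-I, JaT and JaT-I of [1] change the gains and neighbor sets using only the graph sequence. They are therefore residual-driven for all parameter values. So is any filter or nonlinear servo fed by (1).

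**Remark 1.** Suppose an update depends only on the current values of $\hat x_u$, $\hat x_v$ and $\zeta_{uv}$. Suppose also that it commutes with shifts $x_v\mapsto x_v+c_v$, $\hat x_v\mapsto\hat x_v+c_v$ of the non-reference clocks. Taking $c_v=-\hat x_v$ shows that its increment is a function of the residuals. Thus Definition 1 covers every such update.

We measure the error between neighbors, and the maximum synchronization error used in [1], by
$$\|e\|_{\rm loc}=\max_{(u,v)\in\hat{\mathcal E}}|e_u-e_v|,\qquad \|e\|_{\rm glob}=\max_{u,v\in\mathcal V}|e_u-e_v|.$$
Their normalized mean squares are
$$\Lambda(x)=\limsup_{k\to\infty}\frac{k}{\sigma^2}\,\mathrm E_x\|e(k)\|_{\rm loc}^2,\qquad \Gamma(x)=\limsup_{k\to\infty}\frac{k}{\sigma^2}\,\mathrm E_x\|e(k)\|_{\rm glob}^2 .$$
Clearly $\Lambda\le\Gamma$. In all proofs we rescale so that $\sigma=1$.

## III. Lower bound for residual-driven algorithms

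**Theorem 1.** *Under Assumption 1, if $D\ge5$, every residual-driven algorithm satisfies*
$$\Gamma(x)\ \ge\ \Lambda(x)\ \ge\ \frac{D}{3000\,\Delta^2\ln D}$$
*for Lebesgue-almost every $x$.*

The theorem covers both deterministic and Markovian switching. An exceptional set of $x$ is unavoidable, since an algorithm may output a fixed guess. The proof rests on two lemmas. The first represents a Gaussian link so that it ignores its input until a random time. The second uses that representation to bound the spread of information.

### A. Masked links

Let $q$ be the standard normal density. A *masked link* holds a flag, either quiet or loud, and a number $p\in(0,1]$. It starts quiet, with $p=1$. At each step it receives an input $s$ and a fresh variable $W\sim q$. It sets
$$\gamma(y)=\min\{p\,q(y),\ q(y-s)\}$$
and acts as follows.

1. If it is quiet, then with probability $\gamma(W)/(p\,q(W))$ it stays quiet and outputs $Y=W$.
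2. In every other case it becomes or remains loud. It then draws $Y$ afresh from the density proportional to $q(y-s)-\gamma(y)$.
3. It replaces $p$ by $\gamma(Y)/q(Y-s)$.

The function in step 2 vanishes identically only if $p=1$ and $s=0$. Step 2 does not occur in that case, because a loud link has $p<1$ almost surely.

**Lemma 1.**

*(i) Suppose each input is a function of the earlier outputs and of external randomness independent of the link. Given those outputs and that randomness, the next output is $N(s,1)$.*

*(ii) Fix $a\ge1$. Put $\Phi=p^a/a$ for a quiet link and $\Phi=1$ for a loud one. From any quiet state with input $s$, the next value $\Phi^+$ satisfies*
$$\mathrm E\,\Phi^+\le\Phi\,e^{a(a+1)s^2/2}.$$

*Proof.* (i) We show by induction that, under the stated conditioning, the flag is quiet with probability $p$. If this holds before a step, then
$$\Pr(\text{quiet afterwards},\,Y\in dy)=\gamma(y)\,dy.$$
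The remaining probability is $\int(q(y-s)-\gamma(y))\,dy$, so
$$\Pr(\text{loud afterwards},\,Y\in dy)=(q(y-s)-\gamma(y))\,dy.$$
Hence $Y$ has density $q(y-s)$, and step 3 is Bayes' rule for the flag.

(ii) Put $w=p\,q(W)/q(W-s)$. If $w\le1$, the link stays quiet and $\Phi^+=w^a/a$. If $w>1$, it stays quiet with probability $1/w$, in which case the new $p$ is $1$. Then
$$\mathrm E[\Phi^+\mid W]=\frac1{aw}+1-\frac1w\le\frac1a+\ln w\le\frac{w^a}{a}.$$
Finally, $w=p\,e^{-sW+s^2/2}$, so $\mathrm Ew^a=p^ae^{a(a+1)s^2/2}$. ∎

### B. Propagation of information

**Lemma 2.** *Let $x^1-x^0$ have equal entries at all non-reference nodes, and let $D_u=D$. Fix $\omega$ and a common history of residuals before iteration $K$. The continuations of the algorithm under $x^0$ and $x^1$ can be coupled so that, for all $K'>K$ and $S\ge0$,*
$$\Pr\big(\hat x^0_u(K')\ne\hat x^1_u(K'),\ \mathcal S\le S\big)\le2^{-D}e^{32\Delta^2S},\tag{3}$$
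*where $\mathcal S=\sum_{k=K}^{K'-1}\max_{i\in\{0,1\}}\|e^i(k)\|_{\rm loc}^2$.*

*Proof.* **Construction.** Orient each edge $\ell=(v,w)\in\hat{\mathcal E}$. By (1), it is a Gaussian link whose input in run $i$ is $s^i_\ell(k)=e^i_w(k)-e^i_v(k)$. When the edge is absent, give it input zero and let the nodes ignore its output.

The input of $\ell$ is a function of earlier outputs on the edges that share a node with $\ell$, including $\ell$ itself. If $\ell$ does not touch $r$, this function is the same in both runs, because $x_v-x_w$ is the same.

Let the $W_\ell(k)$ be independent standard normal variables shared by the two runs. An edge is initially *plain*, and its output in run $i$ is $s^i_\ell(k)+W_\ell(k)$. When the edge is *armed*, it is replaced in each run by a new masked link. These two links share the $W_\ell(k)$ and otherwise use independent randomness.

The edges at $r$ are armed before step $K$. An armed edge *breaks* at the first step at which either of its links turns loud. All plain edges sharing a node with it are then armed before the next step. The links of a broken edge continue to operate.

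**Each run has the correct law.** List the armings in chronological order, resolving ties by a fixed order on the edges. Let $H_j$ be the construction in which only the first $j$ armings are carried out. Then $H_0$ gives each run its correct law, and $H_{|\hat{\mathcal E}|}$ is our construction.

The constructions $H_{j-1}$ and $H_j$ coincide until the $j$-th arming is due. Condition on everything up to that moment. No later arming takes place in either construction, so from then on run $i$ evolves without reference to the other run. The only difference is that one edge is plain in $H_{j-1}$ and is a new masked link in $H_j$. The rest of run $i$ reads only the outputs of this link and uses randomness independent of it. By Lemma 1(i), the outputs of run $i$ have the same law in both constructions. Induction on $j$ proves the claim.

**Unbroken edges agree.** By induction on time, an edge has equal outputs in the two runs until it breaks. Indeed, an armed unbroken edge outputs $W_\ell(k)$ in both runs. A plain edge does not touch $r$ and has no previously broken adjacent edge, so its two inputs are equal. Consequently $\hat x^0_u(K')=\hat x^1_u(K')$ unless an edge at $u$ breaks before step $K'$.

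**A supermartingale.** For $\ell=(v,w)$, let $D_\ell=\min(D_v,D_w)$. Apply Lemma 1(ii) with $a=8\Delta-1$. If no edge at $u$ has broken before step $k$, define
$$\Psi(k)=\sum_{\ell\text{ armed and unbroken}}2^{D_\ell}\big(\Phi^0_\ell+\Phi^1_\ell\big),$$
evaluated just before step $k$. Otherwise define $\Psi(k)=2^{D-1}$. Initially $\Psi(K)\le2\Delta/a\le1/2$.

In the first case we claim that
$$\Psi(k+1)\le\sum_\ell2^{D_\ell}\big(\Phi^{0,+}_\ell+\Phi^{1,+}_\ell\big),\tag{4}$$
where the sum is over the same edges as in $\Psi(k)$. An edge that breaks at step $k$ contributes at least $2^{D_\ell}$ to the right side. If such an edge touches $u$, then $D_\ell\ge D-1$ and (4) follows. If none does, each breaking edge leaves the sum and arms at most $2(\Delta-1)$ new edges. These contribute at most
$$2(\Delta-1)\cdot2^{D_\ell+1}\cdot\frac2a\le2^{D_\ell}.$$
The edges that do not break contribute equally to both sides. This proves (4).

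Let $M_k=\max_i\|e^i(k)\|_{\rm loc}$. It is determined before step $k$ and bounds every input at that step. Since $a(a+1)/2\le32\Delta^2$, Lemma 1(ii) and (4) give
$$\mathrm E[\Psi(k+1)\mid\text{entire past}]\le e^{32\Delta^2M_k^2}\,\Psi(k).$$
This also holds after an edge at $u$ has broken. Therefore
$$\mathrm E\big[\Psi(K')e^{-32\Delta^2\mathcal S}\big]\le\tfrac12.$$
On the event in (3), the quantity inside the expectation is at least $2^{D-1}e^{-32\Delta^2S}$. ∎

*Proof of Theorem 1.* Put $\lambda=D/(3000\Delta^2\ln D)$, and suppose that $\Lambda(x)<\lambda$ on a set of positive measure. Then there are an integer $K_0$ and a set $X$ of positive measure such that
$$\mathrm E_x\|e(k)\|_{\rm loc}^2\le\lambda/k\qquad(x\in X,\ k\ge K_0).\tag{5}$$

Take $K$ large, and put $K'=D^3K$ and $\delta=1/(2\sqrt{\Delta K})$. By Steinhaus's theorem, $X-X$ contains a neighborhood of the origin. So there are $x^0,x^1\in X$ with $x^1-x^0=\delta\mathbf 1$.

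Use the same $\omega$ in both runs. Given $\omega$, the measurements before step $K$ form a Gaussian vector with identity covariance. Its two possible means differ by $\delta$ in at most $\Delta K$ coordinates and agree in the others. The two laws thus have total variation distance at most
$$\delta\sqrt{\Delta K/(2\pi)}<0.2.$$
Couple them maximally. If the measurements agree, so do the residuals, and we continue as in Lemma 2. Otherwise we continue the runs independently.

By (5), $\mathrm E\mathcal S\le2\lambda(3\ln D+1/K)$. Take $S=D/(100\Delta^2)$. For large $K$, Markov's inequality gives $\Pr(\mathcal S>S)\le0.21$. The right side of (3) is $2^{-D}e^{0.32D}<0.16$.

It follows that $\hat x^0_u(K')=\hat x^1_u(K')$ with probability at least $0.4$. On this event the two errors at $u$ differ by $\delta$. Hence
$$\mathrm E\big[e^0_u(K')^2+e^1_u(K')^2\big]\ge0.4\cdot\frac{\delta^2}{2}=\frac1{20\Delta K}.$$
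But $|e_u|\le D\|e\|_{\rm loc}$, so (5) bounds the same expectation by
$$\frac{2D^2\lambda}{K'}=\frac1{1500\Delta^2K\ln D}.$$
This is a contradiction. ∎

**Remark 2.** The maximum in $\Lambda$ is inside the expectation. For an affine algorithm with deterministic coefficients and switching, the errors are Gaussian, so $\mathrm E\max_ue_u^2=O(\log n)\max_u\mathrm Ee_u^2$. For almost every $x$, Theorem 1 then gives a single node with
$$\limsup_k k\,\mathrm Ee_u(k)^2=\Omega\!\left(\frac{\sigma^2D}{\Delta^2\log D\,\log n}\right).$$
We do not claim this single-node bound for nonlinear algorithms.

## IV. An algorithm that attains the bound

**Assumption 2.** Every edge of $\hat{\mathcal G}$ occurs at least once in any $T_0$ consecutive iterations.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) There are constants $C$ and $D_0$, depending only on $\Delta$, with the following property. If $D\ge D_0$ and $n\le e^{\sqrt D}$, some residual-driven algorithm has $\Lambda(x)\le CT_0D/\ln D$ for every $x$.*

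*(b) Let $\hat{\mathcal G}$ be the grid $\{0,\dots,N-1\}^d$, with $d\ge2$ and $r$ at the origin. For all sufficiently large $N$, some residual-driven algorithm has $\Gamma(x)\le C_dT_0D/\ln D$ for every $x$, where $C_d$ depends only on $d$.*

For fixed $\Delta$ and $T_0$, both parts match Theorem 1. The algorithms are designed with knowledge of $\hat{\mathcal G}$.

It suffices to treat a static graph. To see this, hold the estimates constant on blocks of $T_0$ iterations and use the first residual of each edge in each block. This reproduces the static model and multiplies $\Lambda$ and $\Gamma$ by $T_0$. For the rest of this section the graph is static, $D$ is large, and $\ln n\le\sqrt D$.

### A. Reduction to a noiseless computation

A *protocol* is a deterministic computation by the non-reference nodes. In each round it sends one bit in each direction on each edge between them. We use the following published result.

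**Lemma 3** (Rajagopalan and Schulman [17]; see also [19]). *For every $\Delta$ and $\varepsilon<1/2$ there are $C,c>0$ with the following property. Any $T$-round protocol on at most $n$ nodes of degree at most $\Delta$ can be simulated in $CT$ rounds when each bit is flipped independently with probability $\varepsilon$. For every input, all outputs are correct with probability at least $1-ne^{-cT}$.*

Let $\|\cdot\|$ be either of our two norms, and let $0<\theta<1/2$. To *quantize* a number, clip it to $[-D^3,D^3]$ and round it toward zero to a multiple of $1/D$.

A *$\theta$-solver* is a protocol of $O(D)$ rounds in which each node $u\ne r$ receives numbers $z_{uv}=-z_{vu}$ for all its incident edges and outputs a number $g_u$. We put $g_r=0$. It must meet the following requirement. Let $F_r=0$ and $\max_u|F_u|\le3D^2$. Let $z_{uv}$ be the quantization of $F_v-F_u+\xi_{uv}$, where the $\xi_{uv}=-\xi_{vu}$ are standard normal and independent over edges. Then
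$$\Pr\big(\|F+g\|>D^{1/2-\theta}\big)\le e^{-D^\theta}.\tag{6}$$

**Lemma 4.** *If a $\theta$-solver exists, there is a residual-driven algorithm with*
$$\limsup_k k\,\mathrm E_x\|e(k)\|^2=O(D/\log D)$$
*for every $x$. The implied constant depends only on $\Delta$, $\theta$ and the constant in the solver's running time.*

*Proof.* **Iteration schedule.** Pad the solver to at least $D$ rounds, and encode it by Lemma 3 with $\varepsilon=\Pr(N(0,1)>1)$. Properly color the nodes with $\Delta+1$ colors. Split each round into $\Delta(\Delta+1)$ *slots*, in each of which the nodes of one color send to one neighbor each. Then no receiver sends in the same slot. The computation needs $Q=O(D)$ slots.

Let $A$ be the largest power of two not exceeding $D^{\theta/2}$. Put
$$J=\log_2A-2,\qquad P=\lceil Q/J\rceil=O(D/\log D).$$
Epoch $j\ge0$ consists of the iterations in $[K,AK)$, where $K=PDA^j$.

**The algorithm.** Each node stores a base value $b_u$, initially zero. Its estimate equals $b_u$ except while it sends a bit. An epoch has three phases.

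1. *Repair, during $[K,3K)$.* Split this interval into $D$ equal parts. In part $i$, each node of depth $i$ averages its residuals with its parent. If the average exceeds $2D/\sqrt K$ in absolute value, the node adds it to $b_u$ at the end of that part.

2. *Measure, during $[3K,4K)$.* On every edge, let $z_{uv}$ be the quantization of $\sqrt K$ times the average residual.

3. *Compute, during $[4K,AK)$.* Split each interval $[2^iK,2^{i+1}K)$, $2\le i\le J+1$, into $P$ slots of the even length $M=2^iK/P$. Run the encoded solver in these slots.
   - To send $\beta\in\{-1,1\}$, node $v$ uses the estimate $b_v+\beta/\sqrt M$ for the first half of the slot and $b_v-\beta/\sqrt M$ for the second half.
   - The receiver subtracts the sum of its residuals over the second half from the sum over the first half, and takes the sign.
   - At the end of the epoch, node $u$ clips $g_u$ to $[-D^3,D^3]$ and adds $g_u/\sqrt K$ to $b_u$.

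This algorithm is residual-driven. Write $\varphi_u=b_u-x_u$ for the base error.

**Signaling.** The base errors cancel in the receiver's statistic, which has the form $\sqrt M(\beta+N(0,1))$. The bits are thus flipped independently with probability $\varepsilon$. Since $k\le2PM$ during a slot of length $M$, at all times
$$k\|e(k)-\varphi\|^2\le8P.\tag{7}$$

**Recovery from an arbitrary past.** Let $\nu_u$ be the average noise in the repair step of node $u$, and put $Z_j=\sqrt K\max_u|\nu_u|$. Each $\sqrt K\nu_u$ is $N(0,D/2)$. Therefore
$$\Pr(Z_j>D)\le2ne^{-D},\qquad \mathrm EZ_j^4=O(D^2\ln^2n)=O(D^3).$$
After its repair step, a node's base error differs from its parent's by at most $(2D+Z_j)/\sqrt K$, whether or not it changed its base. So, regardless of the past, at the end of phase 1
$$\sqrt K\max_u|\varphi_u|\le D(2D+Z_j).\tag{8}$$

If $Z_j\le D$, phase 2 therefore supplies a valid solver input with $F=\sqrt K\varphi$. Call the epoch *good* if $Z_j\le D$, the simulation is correct, and $\|F+g\|\le D^{1/2-\theta}$. By (6) and Lemma 3, an epoch is good with probability at least $1-2e^{-D^\theta}$. In a good epoch $|g_u|\le3D^2+D^{3/2}$, so the final clipping has no effect.

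**The base error.** Let $k$ lie in epoch $j\ge1$. If epochs $j-1$ and $j$ are both good, then epoch $j$ starts with
$$\|\varphi\|\le D^{1/2-\theta}\sqrt{A/K}\le D/\sqrt K.$$
No repair is triggered, and so $k\|\varphi\|^2\le A^2D^{1-2\theta}\le D^{1-\theta}$.

In all cases, (8) for these two epochs and the clipping of $g$ give
$$k\|\varphi\|^2\le4A^2\big(D^3+2D^2+DZ_{j-1}+DZ_j\big)^2 .$$
The right side has second moment $D^{O(1)}$. By the Cauchy–Schwarz inequality, the event that one of the two epochs is not good contributes at most $D^{O(1)}e^{-D^\theta/2}\le1$ to $k\,\mathrm E\|\varphi\|^2$. With (7), this yields
$$k\,\mathrm E\|e(k)\|^2\le16P+2D^{1-\theta}+2=O(D/\log D).\qquad∎$$

### B. Construction of the solvers

Both solvers use *tree summation*. Suppose each non-reference node holds a signed integer of $O(\log D)$ bits. Then every node can learn the sum along its tree path to $r$ in $D+O(\log D)$ rounds. Sums are passed from parent to child in two's complement, least significant bit first. A node adds its own bit and carry, and forwards the result in the next round. The same applies to fractions with a common denominator of size $D^{O(1)}$.

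*Proof of Theorem 2(a).* Put $\mu=D^{1/3}$, $\eta=\lceil D^{2/5}\rceil$ and $T=\lceil4D\mu/\eta\rceil$. For large $D$ we have $\eta\ge2\mu$.

First let $g_u$ be the sum of $z$ along the tree path from $u$ to $r$. Then repeat the following update $T$ times, simultaneously at all $u\ne r$:
$$g_u\leftarrow\min\Big\{g_u,\ \min_{v\sim u}(g_v+z_{uv}+\eta)\Big\}.\tag{9}$$
All numbers have $O(\log D)$ bits, so the protocol takes $O(D+T\log D)=O(D)$ rounds.

Except with probability at most $n\Delta e^{-(\mu-1)^2/2}$, every edge has $z_{uv}=F_v-F_u+\xi'_{uv}$ with $|\xi'_{uv}|\le\mu$. Assume this, and put $f=F+g$. Its value $f^0$ after the tree summation satisfies $|f^0_u|\le\mu D_u$.

In terms of $f$, (9) is the Bellman–Ford update with edge lengths $\eta+\xi'_{uv}\in[\eta/2,2\eta]$. Suppose for the moment that $r$ updates too. After $t$ updates, $f_u$ is the minimum, over walks from $u$ with at most $t$ edges, of the walk's length plus $f^0$ at its endpoint.

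A walk from $r$ to $v$ has length at least $\mu D_v\ge|f^0_v|$. So $f_r$ stays zero, and omitting the update at $r$ changes nothing. A walk with more than $T$ edges has value at least $T\eta/2-\mu D\ge\mu D$, so it is no better than the empty walk. Hence $f$ is a fixed point after $T$ updates.

At a fixed point, $f_u\le f_v+2\eta$ for every ordered pair of neighbors. Thus $\|F+g\|_{\rm loc}\le2\eta\le D^{9/20}$. Since $\ln n\le\sqrt D$, requirement (6) holds with $\theta=1/20$. Lemma 4 completes the proof. ∎

*Proof of Theorem 2(b).* Here $D=d(N-1)$, and all constants may depend on $d$. Put $L=\lfloor N^{1/(d+2)}\rfloor$. Give node $u$ the box
$$B_u=\prod_{i=1}^d\{a_i,\dots,a_i+L-1\},\qquad a_i=\min(u_i,N-L),$$
which contains $u$. Let $\bar F_u$ be the mean of $F$ on $B_u$. We form two local statistics.

- For each $v\in B_u$, sum $z$ along a fixed shortest path from $u$ to $v$. Let $t_u$ be the mean of these sums. It estimates $\bar F_u-F_u$.
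- Let $v$ be the parent of $u$. If $B_v=B_u$, put $w_u=0$. Otherwise $B_v$ is a unit shift of $B_u$, and $B_u\cup B_v$ consists of $L^{d-1}$ parallel segments with $L$ edges each. Let $w_u$ be $L^{-d}$ times the sum of $z$ along these segments in the direction of the shift. It estimates $\bar F_v-\bar F_u$.

The output is
$$g_u=t_u+\sum_vw_v-t_r,\tag{10}$$
where $v$ runs over the non-reference nodes on the tree path from $u$ to $r$.

Every node can collect the inputs within distance $O(L)$ by flooding, in $O(L^{d+1}\log D)=O(D)$ rounds. The reference is not needed as a relay, because deleting the corner changes no other distances. The children of $r$ then know $t_r$, and (10) is computed by tree summation.

Without noise or quantization, (10) telescopes to $-F_u$. We bound its coefficients as a linear form in $z$. In $t_u$ and $t_r$, each coefficient has magnitude at most $1$, and the magnitudes sum to at most $dL$.

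In the middle term the magnitudes sum to at most $D$. The tree path is monotone in each coordinate, so a given edge is used by at most $L$ of the $w_v$. Each coefficient of that term therefore has magnitude at most $L^{1-d}\le1/L$.

Clipping occurs only if some $|\xi_{uv}|>D$. Outside that event, rounding changes $g_u$ by $O(1)$. Then $F_u+g_u$ is within $O(1)$ of a centered Gaussian variable of variance $O(L+D/L)=O(D/L)$.

Take $\theta=1/(4d+8)$, so that $L$ has order $D^{4\theta}$. Gaussian tail bounds and a union bound give
$$\Pr\big(\|F+g\|_{\rm glob}>D^{1/2-\theta}\big)\le D^{O(1)}e^{-cD^{2\theta}}\le e^{-D^\theta}.$$
Lemma 4 completes the proof. ∎

## V. Improving DiSync by changing its gains

The algorithm of Section IV identifies the optimal order but is not meant for deployment. Most of its advantage is available from an update as simple as (2).

Let $\kappa=1+\log_2D$, and let $\pi(j)$ be the largest power of two dividing $j$. A node $u$ of depth $j$ listens only to its parent $v$:
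$$\hat x_u(k+1)=\hat x_u(k)+\frac{a_j}{k+k_0}\,y_{uv}(k),\qquad a_j=\frac{D\kappa}{\pi(j)},\quad k_0=D\kappa.\tag{11}$$
The initial estimates are zero. Most layers have large gains and pass information on quickly. A sparse hierarchy of layers has small gains and removes the accumulated noise. Under Assumption 2, we run (11) on blocks of $T_0$ iterations as before.

**Theorem 3.** *Under Assumptions 1 and 2, algorithm (11) satisfies*
$$\limsup_{k\to\infty}k\,\mathrm E_xe_u(k)^2\le8\sigma^2T_0D(1+\log_2D)^2$$
*for every $u$ and $x$. Consequently $\Gamma(x)=O(T_0D\kappa^2\log n)$.*

The proof uses the classical covariance formula for linear stochastic approximation; see [20].

**Lemma 5.** *Let*
$$e(k+1)=e(k)+\frac{-He(k)+R\xi(k)}{k+k_0},$$
*where $e(0)$ is fixed and the $\xi(k)$ are independent standard normal vectors. If every eigenvalue of $H$ has real part greater than $1/2$, then*
$$k\,\mathrm E[e(k)e(k)^T]\to\int_0^\infty e^{-(H-I/2)s}RR^Te^{-(H-I/2)^Ts}\,ds .$$

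*Proof of Theorem 3.* We may take $T_0=1$. Each power of two contributes at most $D$ to $\sum_{j\le D}\pi(j)$. Hence $\sum_j1/a_j\le1$, and in particular every $a_j\ge1$.

Let $i=D_u$, and consider the tree path from $r$ to $u$. Lemma 5 applies with $H_{jj}=a_j$, $H_{j,j-1}=-a_j$ and $R=\operatorname{diag}(a_j)$. It gives
$$\lim_kk\,\mathrm Ee_u(k)^2=\sum_{j=1}^i\|h_j*\cdots*h_i\|_2^2,\qquad h_l(s)=a_le^{-(a_l-1/2)s}\mathbf 1_{s\ge0}.$$

Direct integration gives
$$\|h_l\|_1=\Big(1-\frac1{2a_l}\Big)^{-1}\le e^{1/a_l},\qquad \|h_l\|_2^2=\frac{a_l}{2}\|h_l\|_1.$$
By Young's inequality, the $j$-th term is at most $e^2a_l/2\le4a_l$ for any $l\in[j,i]$.

This interval contains $m=i-j+1$ consecutive integers, and one of them has $\pi(l)>m/2$. The $j$-th term is therefore at most $8D\kappa/m$. Summing over $m\le D$ gives $8D\kappa^2$. The bound on $\Gamma$ follows from the Gaussian maximal inequality used in Remark 2. ∎

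## VI. Comparison with DiSync and centralized estimation

Consider a static graph with grounded Laplacian $L_b$. DiSync has the form of Lemma 5, with $H=c_1L_b$ and $RR^T=c_1^2L_b$. Take an eigenvalue $\rho$ of $L_b$. If $2c_1\rho>1$, then $k$ times the variance of the corresponding mode tends to
$$\frac{c_1^2\rho}{2c_1\rho-1}\ge\frac{c_1}{2}.$$
If $2c_1\rho\le1$, the scalar recursion for that mode shows that this quantity diverges.

The Rayleigh quotient of $\mathbf 1$ gives $\rho_{\min}\le\Delta/(n-1)$. A finite $\Lambda$ thus requires $c_1>(n-1)/(2\Delta)$, and the limiting normalized covariance is then at least $(c_1/2)I$. So DiSync has
$$\Lambda\ge\frac{n-1}{4\Delta}$$
for all $c_1,c_2>0$.

Centralized least squares has covariance $\sigma^2L_b^{-1}/k$. The effective resistance between neighbors is at most one, so $\Lambda=O(\log n)$. On the planar grid all resistances are $O(\log N)$ [2], [3], so $\Gamma=O(\log^2N)$. Table I collects these results.

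**Table I. Normalized mean-square errors on the static $N\times N$ grid, with Gaussian noise and the reference at a corner**

| Algorithm | Neighbor error $\Lambda$ | Network-wide error $\Gamma$ |
|---|---|---|
| DiSync, any $c_1,c_2>0$ | $\Omega(N^2)$ | $\Omega(N^2)$ |
| Update (11) | $O(N\log^3N)$ | $O(N\log^3N)$ |
| Best residual-driven algorithm | $\Theta(N/\log N)$ | $\Theta(N/\log N)$ |
| Centralized least squares | $O(\log N)$ | $O(\log^2N)$ |

The last row can also be reached in a distributed way by leaving the class of Definition 1. Run (2) with gain $(k+1)^{-2/3}$ on an auxiliary variable, and use its running average as the estimate. By the averaging theorem of Polyak and Juditsky [21], this has the centralized asymptotic covariance. Each node then shows its neighbors a clock that is noisier than the one it uses. Theorem 1 shows that, on large grids, exchanging something beyond the residuals of the working clocks is necessary for such accuracy.

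## VII. Conclusion

We studied synchronization from noisy comparisons of corrected clocks, with Gaussian noise and one reference. On bounded-degree networks with at most $e^{\sqrt D}$ nodes and links that recur within a bounded time, the optimal normalized neighbor error is $\Theta(D/\log D)$. On grids of dimension at least two, the optimal network-wide error has the same order. DiSync can therefore be improved there by a polynomial factor. No choice of gains, filters or nonlinearities driven by the same residuals closes the remaining polynomial gap to centralized estimation.

Our bounds take the number of iterations to infinity on a fixed network, and we have not optimized their constants or their dependence on $\Delta$ and $T_0$. The lower bound is uninformative when mobility lets every pair of nodes meet. A version that weights each link by its frequency of occurrence remains open, as does the optimal single-node error for nonlinear algorithms.
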